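\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsthm,mathrsfs,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newenvironment{enumeratea}{\begin{enumerate}[\upshape (a)]}{\end{enumerate}}
\newenvironment{enumeratei}{\begin{enumerate}[\upshape (i)]}{\end{enumerate}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\gl}{\lambda}
\newcommand{\gr}{\lambda^{\mathrm{gr}}}
\newcommand{\vW}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\probc}{\stackrel{\mathrm{P}}{\longrightarrow}}
\DeclareMathOperator{\E}{\mathbb{E}}
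\DeclareMathOperator{\pr}{\mathbb{P}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\pass}{pass}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\gap}{gap}

\title[Barriers between large average submatrices]{Barrier heights and cluster sizes in the energy landscape of large average submatrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $k\times k$ submatrices of an $n\times n$ Gaussian random matrix form a landscape, in which height is the average entry and a step exchanges one row or one column. We find the heights of the passes between its optima when $k\to\infty$ and $k=o(n)$. In units of $\sqrt{2\log(n/k)/k}$, the global maximum has height $\sqrt2$, and the best known efficient algorithm, a greedy procedure, reaches $4/3$. We show that the highest pass from a typical local optimum of height $a\in(1,\sqrt2)$ to the greedy solution, or to another such optimum, is at level $4/3-1/(3a^3)$. The same formula, with $a=\sqrt2$, gives the pass from the global maximum to the greedy solution. The deepest valley has depth $(13\sqrt2-16)/12$. This determines the logarithmic asymptotics of the relaxation time of the Metropolis chain at inverse temperatures $\beta\gg\sqrt{\log(n/k)/k}$. Our principal result is an explicit exponent for the number of submatrices above a given height that are joined to the greedy solution above a level $\alpha\in(1,4/3)$. In particular the cluster of the greedy solution has $\binom nk^{(4-3\alpha)^{2/3}+o(1)}$ elements, an exponentially small fraction of the submatrices above level $\alpha$. The upper bounds apply to paths of any length, and rest on a potential function that balances height against entropy.
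\end{abstract}
\maketitle

\section{Introduction}\label{sec:int}

Biclustering methods look for a set of rows and a set of columns of a data matrix whose common entries are unusually large. Exhaustive search is out of the question, and procedures used in practice, such as the LAS algorithm of Shabalin, Weigman, Perou and Nobel \cite{SWPN}, improve a candidate by exchanging rows and columns. What such a procedure can find depends on the shape of the landscape in which it moves. Bhamidi, Dey and Nobel \cite{BDN} began the study of this landscape for an $n\times n$ matrix of independent standard Gaussians. They described its summits: the $k\times k$ submatrix with the largest average and, for fixed $k$, the number and structure of the local optima. They asked what the local optima look like when $k$ grows with $n$.

For growing $k$ it is natural to measure averages in units of $\sqrt{2\log(n/k)/k}$. In these units the global maximum is $\sqrt2$. Gamarnik and Li \cite{GL} found a greedy procedure that reaches $4/3$, and no polynomial time algorithm is known to do better. Replica computations \cite{EKPZ} indicate that above height $1$ almost all submatrices are trapped in small, well separated clusters. It has been proposed that algorithms succeed in landscapes of this kind by entering a rare cluster that is well connected \cite{BIL}, but the attempt in \cite{EMPZ} to locate the greedy solution among the rare states did not succeed.

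A description of the summits leaves two basic questions open. How far must one descend in order to travel from one optimum to another? How large is the region that can be reached from the greedy solution without descending below a given level? Both questions concern paths of unrestricted length, and so are not answered by moment calculations for a bounded number of submatrices. In this paper we answer both, to leading order, whenever $k\to\infty$ and $k=o(n)$. The answers are expressed through the function
\[
\pi(a)=\frac43-\frac1{3a^3},\qquad a\geq1 .
\]

Our first results concern the cluster of the greedy solution at a level $\alpha\in(1,4/3)$, that is, the set of submatrices that can be reached from it through submatrices of height at least $\alpha$. We show that this cluster has
\[
\binom nk^{(4-3\alpha)^{2/3}+o(1)}
\]
elements, out of the $\binom nk^{2-\alpha^2+o(1)}$ submatrices above level $\alpha$. More generally we count its elements above every height $a$, and find its highest point.

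We then turn to barriers. Every submatrix of height $a\geq1$ can reach the greedy solution without going below $\pi(a)-o(1)$. For a typical local optimum of height $a\in(1,\sqrt2)$, and for the global maximum, no route is better. Since $4/3-\pi(\sqrt2)=\sqrt2/12$, a search that starts at the greedy solution must give up one twelfth of the optimal value before it can reach the optimum. The deepest valley in the landscape has depth $\sqrt2-\pi(\sqrt2)$. This number governs the Metropolis chain at low temperature and the cooling schedules under which simulated annealing converges.

\subsection{Outline of the Paper}
Section \ref{sec:res} states the results and relates them to earlier work. Section \ref{sec:pre} contains the Gaussian estimates. In Section \ref{sec:paths} we construct paths between optima. Section \ref{sec:pot}, the core of the paper, develops the potential function which shows that these paths cannot be improved. It uses only Section \ref{sec:first}. The proofs of the theorems are completed in Section \ref{sec:proofs}.

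\section{Statement and Discussion of Principal Results}\label{sec:res}

\subsection{Basic Definitions and Notation}
Let $\vW=((w_{ij}))$ be an $n\times n$ matrix of independent standard Gaussian random variables. Throughout the paper $k=k_n$ satisfies
\[
k\to\infty\quad\text{and}\quad k/n\to0 ,
\]
and we write $L=\log(n/k)$ and $\tau=\sqrt{2L/k}$. Thus $\log\binom nk=(1+o(1))kL$. An event holds \emph{with high probability} (whp) if its probability tends to one.

Let $\sS_n(k)$ be the family of $k\times k$ submatrices, identified with their index sets. The \emph{height} of $\gl\in\sS_n(k)$ is
\[
H(\gl)=\avg(\vW_\gl)/\tau ,
\]
and $\gl^*$ denotes the highest submatrix. Two submatrices are \emph{neighbors} if one is obtained from the other by exchanging a single row or a single column. A \emph{path} is a finite sequence of successive neighbors. A submatrix is \emph{locally optimal} if it has no higher neighbor. This is the same as being row and column dominant in the sense of \cite{BDN}.

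\begin{defn}
The \emph{pass height} between $\gl,\gl'\in\sS_n(k)$ is
\[
\pass(\gl,\gl')=\max\Big\{\min_{0\leq\ell\leq T}H(\gl_\ell)\ :\ \gl_0,\dots,\gl_T\text{ is a path from $\gl$ to $\gl'$}\Big\}.
\]
\end{defn}

Pass heights do not change if one is allowed, as in the LAS algorithm, to replace all rows or all columns in one step. Indeed, two submatrices with the same columns can both be moved to the best rows for these columns by exchanges that increase the height.

We use the version of the greedy procedure analyzed in \cite{GL}. Fix disjoint sets $G_1,\dots,G_k\subseteq\{1,\dots,n\}$ of size $\lfloor n/k\rfloor$, and start with a fixed row in $G_1$. For $l=1,\dots,k$, add the column in $G_l$ with the largest sum over the rows chosen so far. Then, if $l<k$, add the row in $G_{l+1}$ with the largest sum over the columns chosen so far. The output $\gr$ has height $4/3+o_P(1)$. Its \emph{cluster at level} $\alpha$ is
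\[
\sC_n(\alpha)=\{\gl\in\sS_n(k):\pass(\gl,\gr)\geq\alpha\}.
\]

Finally, define
\begin{equation}\label{eq:pi}
\pi(a)=\begin{cases}\frac43-\frac1{3a^3}&\text{for }a\geq1,\\ a&\text{for }a\leq1,\end{cases}
\qquad\qquad \Delta(a)=a-\pi(a).
\end{equation}
On $[1,\infty)$, the function $\pi$ increases strictly from $1$ to $4/3$, and $\Delta$ increases strictly from $0$ to $\infty$.

\subsection{The Cluster of the Greedy Solution}
For $1<\alpha<4/3$ and $a\geq\alpha$, let $r,t\geq1$ be the solutions of
\begin{equation}\label{eq:rt}
\pi(r)=\alpha\qquad\text{and}\qquad\Delta(t)=a-\alpha ,
\end{equation}
and define
\begin{equation}\label{eq:Sigma}
\Sigma(a,\alpha)=\begin{cases}2-a^2&\text{if }\alpha\leq\pi(a),\\[2pt]
r^{-2}-(t-t^{-1})^2&\text{if }\alpha\geq\pi(a).\end{cases}
\end{equation}
The second case is the one in which $t\leq r$. When $\alpha=\pi(a)$ we have $r=t=a$ and the two expressions agree, so $\Sigma$ is continuous.

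\begin{thm}[Structure of the greedy cluster]\label{thm:main}
Fix $1<\alpha<4/3$ and $a\geq\alpha$. Let $Z_n(a,\alpha)$ be the number of submatrices in $\sC_n(\alpha)$ of height at least $a$.
\begin{enumeratea}
\item If $\Sigma(a,\alpha)>0$, then $\log Z_n(a,\alpha)/\log\binom nk\probc\Sigma(a,\alpha)$.
\item If $\Sigma(a,\alpha)<0$, then $Z_n(a,\alpha)=0$ whp.
\end{enumeratea}
Moreover $\Sigma(a,\alpha)<2-a^2$ whenever $\alpha>\pi(a)$.
\end{thm}

For $1\leq a<\sqrt2$, the exponent $2-a^2$ is that of the number of all submatrices of height at least $a$ (Corollary \ref{cor:count}). Thus the greedy cluster contains an exponentially small fraction of them as soon as $\alpha>\pi(a)$. The case $a=\alpha$, and the zero of the strictly decreasing function $\Sigma(\cdot,\alpha)$, give the following.

\begin{cor}\label{cor:size}
\begin{enumeratea}
\item For fixed $1<\alpha<4/3$,
\[
\frac{\log|\sC_n(\alpha)|}{\log\binom nk}\probc(4-3\alpha)^{2/3}.
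\]
\item For fixed $\pi(\sqrt2)\leq\alpha<4/3$, the largest height in $\sC_n(\alpha)$ converges in probability to $\alpha+\Delta(t_\alpha)$, where $t_\alpha>1$ solves $t_\alpha-t_\alpha^{-1}=(4-3\alpha)^{1/3}$.
\end{enumeratea}
\end{cor}

Part (b) gives the exchange rate between descent and ascent. If a search from the greedy solution may descend by $\sigma$, then the most it can gain is asymptotic to $\frac12(3\sigma)^{2/3}$ as $\sigma\downarrow0$.

\subsection{Barriers around Local and Global Optima}
Let $\sL_n(a)$ be the set of locally optimal submatrices of height at least $a$.

\begin{thm}[Barrier heights]\label{thm:pass}
\begin{enumeratea}
\item For every $\eps>0$, whp all $\gl,\gl'\in\sS_n(k)$ with $H(\gl)\leq H(\gl')$ satisfy
\[
\pass(\gl,\gr)\geq\pi(H(\gl))-\eps\qquad\text{and}\qquad\pass(\gl,\gl')\geq\pi(H(\gl))-\eps .
\]
\item Fix $1<a<\sqrt2$. Then $\log|\sL_n(a)|/\log\binom nk\probc2-a^2$. If, given $\vW$, the submatrices $\gl$ and $\gl'$ are drawn independently and uniformly from $\sL_n(a)$, then
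\[
H(\gl)\probc a,\qquad \pass(\gl,\gr)\probc\pi(a),\qquad\pass(\gl,\gl')\probc\pi(a).
\]
\item The global optimum satisfies
\[
\pass(\gl^*,\gr)\probc\pi(\sqrt2)=\frac{16-\sqrt2}{12}\approx1.2155 .
\]
\end{enumeratea}
\end{thm}

Thus a typical local optimum of height $a$ is surrounded by a valley of depth $\Delta(a)$, and asymptotically no optimum of that height has a deeper one. The depth vanishes at $a=1$, which is the height of the typical local optima found in \cite{BDN} for fixed $k$. The paths in part (a) are explicit. For fixed $\eps$ they consist of $O(k)$ exchanges, and can be found in polynomial time from their endpoints.

\subsection{The Deepest Valley and the Metropolis Chain}
The \emph{critical depth} of the landscape is
\[
D_n=\max_{\gl\in\sS_n(k)}\big(H(\gl)-\pass(\gl,\gl^*)\big).
\]
The Metropolis chain at inverse temperature $\beta$ proposes a uniformly chosen neighbor. It accepts the proposal with probability $\min\{1,e^{\beta z}\}$, where $z$ is the change in the sum of the entries of the submatrix. Let $\gap_n(\beta)$ be the difference between $1$ and the second largest eigenvalue of this chain.

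\begin{thm}[Critical depth and relaxation time]\label{thm:depth}
We have
\[
D_n\probc\Delta(\sqrt2)=\frac{13\sqrt2-16}{12}\approx0.1987 .
\]
If $\beta_n/\sqrt{L/k}\to\infty$, then
\[
\frac{\log(1/\gap_n(\beta_n))}{\beta_n\sqrt{k^3L}}\probc\frac{13-8\sqrt2}{6}.
\]
\end{thm}

By a theorem of Hajek \cite{Hajek}, for a given matrix, simulated annealing with inverse temperature $(\log j)/c$ at step $j$ converges in probability to $\gl^*$ if and only if $c\geq D_n\sqrt{2k^3L}$. Theorem \ref{thm:depth} evaluates this threshold asymptotically.

\subsection{Discussion}

\subsubsection{Algorithms and overlaps}
The asymptotics of the global maximum for $k=n^{o(1)}$ are in \cite{BDN}, which builds on \cite{SN}. Gamarnik and Li \cite{GL} showed that, for $k=O(\log n)$, the possible overlaps between two submatrices have a gap above the height $5\sqrt2/(3\sqrt3)\approx1.36$. Bhamidi, Gamarnik and Gong \cite{BGG} proved that no online algorithm exceeds $4/3$, using the branching overlap gap property of Huang and Sellke \cite{HS}. Related results for tensors are in \cite{HK}. These arguments exclude configurations of boundedly many submatrices with prescribed overlaps.

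Overlap calculations also bound barriers, but the natural one is not sharp. A first moment argument bounds the height of a submatrix that shares fractions $x$ and $y$ of the rows and columns of $\gl^*$ by $\sqrt2\,xy+\sqrt{(2-x-y)(1-xy)}$. The saddle value of this function is about $1.2193$, whereas the true pass is at $1.2155$.

\subsubsection{Rare clusters}
The exponent $2-a^2$ and the freezing transition at height $1$ were obtained by the replica method in \cite{EKPZ}. The Franz--Parisi analysis in \cite{EMPZ} finds several families of rare states, and concludes that the greedy procedure explores different ones. For the binary perceptron, rare connected clusters were proposed in \cite{BIL}. Abbe, Li and Sly \cite{ALS} proved that at small density an efficient algorithm finds a cluster of almost maximal diameter, and Barbier \cite{Barbier} developed a statistical mechanics of connected solutions. Theorem \ref{thm:main} determines the entropy of the cluster found by an algorithm, as a function of the level, throughout the range from the freezing transition to the algorithmic threshold. We do not know of an earlier prediction of \eqref{eq:Sigma}, or of the formula for the barriers.

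\subsubsection{Barriers in disordered systems}
The relation between the critical depth and the spectral gap is due to Holley and Stroock \cite{HoS}. The exponent of the spectral gap is known for the random energy model \cite{FIKP}, in which the energies are independent. For correlated mean field spin glasses, \cite{BAJ} gives bounds in terms of free energy barriers, and \cite{RBC} studies the saddles close to a minimum by methods of theoretical physics.

\subsubsection{The method}
Each row or column of a submatrix is chosen from about $n/k$ candidates, and so supplies one unit of entropy. The greedy procedure spends exactly this unit at each step. One can instead save entropy, by accepting poor rows and columns while the submatrix is small, and spend it later, when it buys more height. The floor $\alpha$ limits the savings to $r^{-2}$, and a climb to height $a$ costs $(t-t^{-1})^2$. This explains \eqref{eq:Sigma} for submatrices that are built one line at a time. The difficulty is to show that a long path, which discards rows and columns and later returns to them, cannot accumulate more.

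Several ingredients have precedents. Our function $d$ is a Gaussian analogue of the dimension functions of Shelah and Spencer \cite{SS} and Hrushovski \cite{Hr}. The lifting of paths in Section \ref{sec:paths} follows the recoloring argument for degenerate graphs in \cite{DFFV}. The combination of a second moment bound with concentration in Lemma \ref{lem:profile} is due to Frieze \cite{Frieze}, and was applied to subtensors in \cite{HK}.

\subsubsection{Open questions}
Theorem \ref{thm:depth} does not give the exponent of the relaxation time when $\beta$ is of the order $\sqrt{L/k}$, where the entropy of the passes competes with their height. We also leave open the barrier heights for fixed $k$, for $k$ proportional to $n$, and for entries that are not Gaussian.

\section{Preliminary Results}\label{sec:pre}

We use two standard facts about Gaussian variables. If $F$ is a $\gamma$-Lipschitz function of independent standard Gaussians, then each of $\pr(F-\E F\geq z)$ and $\pr(F-\E F\leq-z)$ is at most $e^{-z^2/(2\gamma^2)}$ for $z\geq0$. The expected operator norm of a $p\times q$ standard Gaussian matrix is at most $\sqrt p+\sqrt q$. See \cite{DS} for both.

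\subsection{Rectangles and first moment bounds}\label{sec:first}
A \emph{line} is a row or a column, and a \emph{rectangle} is a set $U$ of lines. Set operations on rectangles refer to lines. The \emph{entries} of $U$ are those lying in both a row and a column of $U$, and $\one_U$ is their indicator matrix. If $U$ has $xk$ rows and $yk$ columns, we call $x$ and $y$ its \emph{sides} and write
\[
|U|=x+y,\qquad A(U)=xy,\qquad s(U)=\max\{x,y\}.
\]
For $n\times n$ matrices let $\langle M,N\rangle=k^{-2}\sum_{i,j}M_{ij}N_{ij}$, with associated norm $\|\cdot\|$. Put $X=\vW/\tau$, and extend the height to all rectangles by $H(U)=\langle X,\one_U\rangle$. For deterministic $N$, the variable $\langle X,N\rangle$ is centered Gaussian with variance $\|N\|^2/(2kL)$, so
\begin{equation}\label{eq:tail}
\pr(\langle X,N\rangle\geq z)\leq\exp(-kLz^2/\|N\|^2),\qquad z\geq0 .
\end{equation}

Let $Q(N)=2\langle X,N\rangle-\|N\|^2$. This functional is additive over matrices with disjoint supports. For a rectangle $V$ and an integer $m\geq1$, let $c_m(V)$ be the maximum of $Q(N)$ over matrices $N$ of rank at most $m$ supported on the entries of $V$. By the Eckart--Young theorem, $2kL\,c_m(V)$ is the sum of the squares of the $m$ largest singular values of $\vW_V$. Note that $c_1(V)\geq0$ and $H(V)^2\leq A(V)c_1(V)$. For $\gl\in\sS_n(k)$ and an integer $R\geq2$ define
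\[
\ent_R(\gl)=\min\{|V|-c_R(V):V\supseteq\gl,\ |V|\leq R\}.
\]
This quantity is nonincreasing in $R$. It is small when $\gl$ is part of a rare pattern.

\begin{lem}\label{lem:first}
Fix $R\geq2$.
\begin{enumeratea}
\item For fixed $D\in\mathbb R$, the expected number of $\gl$ with $\ent_R(\gl)\leq D$ is at most $e^{kL(D+o(1))}$.
\item For fixed $\eta>0$, whp $c_R(V)\leq|V|+\eta$ for all $V$ with $|V|\leq R$.
\item Whp, $|H(U)-H(U')|\leq3\sqrt{|U\triangle U'|}$ for all rectangles $U,U'$ with sides at most $1$.
\end{enumeratea}
\end{lem}

\begin{proof}
Let $|V|\leq R$. The variable $\sqrt{2kL\,c_R(V)}$ is a $1$-Lipschitz function of $\vW$ with mean at most $2R\sqrt k$. Hence $\pr(c_R(V)\geq u)\leq e^{-kL(u-o(1))}$, uniformly in $V$ and in bounded $u$. The number of rectangles with $j$ lines is at most $(2en/j)^j\leq e^{jL+2k}$. Summing over $j\leq Rk$, the expected number of $V$ with $|V|\leq R$ and $|V|-c_R(V)\leq D$ is at most $e^{kL(D+o(1))}$. Each such $V$ contains at most $2^{Rk}$ submatrices, which gives (a). Taking $D=-\eta$ gives (b).

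For (c), maximize $Q(z(\one_U-\one_{U'}))$ over $z$ to get
\[
(H(U)-H(U'))^2\leq\|\one_U-\one_{U'}\|^2\,c_2(U\cup U').
\]
The first factor is at most $|U\triangle U'|$, and by (b) the second is whp at most $5$.
\end{proof}

\subsection{Peelable submatrices}
For $x,y\in[0,1]$, with $s=\max\{x,y\}$, define
\begin{equation}\label{eq:g}
g(x,y)=\frac43-\frac{xy}{\sqrt s}-\frac{s^{3/2}}3,\qquad g(0,0)=\frac43 ,
\end{equation}
and let $g(U)$ be the value of $g$ at the sides of $U$. Informally, $g(U)$ is the height gained by completing $U$ greedily to a $k\times k$ submatrix. We have $g(w,w)=\frac43(1-w^{3/2})$. Differentiating on each side of the diagonal, we find that
\begin{equation}\label{eq:dg}
-2\,dg=\sqrt s\,(dx+dy)+\frac{d(xy)}{\sqrt s}.
\end{equation}
In particular $g$ is nonincreasing in each variable, and $g\geq g(1,1)=0$.

Given an ordering of the rows and of the columns of $\gl$, its \emph{corner} $\gl^{[l]}$ consists of the first $l$ rows and the first $l$ columns.

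\begin{defn}
A submatrix $\gl$ is \emph{$\alpha$-peelable} if it has an ordering for which $H(\gl^{[l]})+g(\gl^{[l]})\geq\alpha$ for all $0\leq l\leq k$.
\end{defn}

\begin{lem}\label{lem:peel}
\begin{enumeratea}
\item Every $\gl\in\sS_n(k)$ is $\pi(H(\gl))$-peelable.
\item Order the lines of $\gr$ as they were chosen. Then $H+g$ converges in probability to $4/3$, uniformly over the corners of $\gr$.
\end{enumeratea}
\end{lem}

\begin{proof}
(a) Alternately delete a row of smallest sum and a column of smallest sum. No deletion lowers the average, so the resulting corners satisfy $H(\gl^{[l]})\geq H(\gl)(l/k)^2$. The minimum of $aw^2+\frac43(1-w^{3/2})$ over $w\in[0,1]$ is attained at $w=a^{-2}$ if $a\geq1$, and at $w=1$ otherwise. In both cases it equals $\pi(a)$.

(b) Each step of the procedure examines only entries that were not examined before. A step that adds a line with $j$ entries therefore increases the sum by $\sqrt j$ times the maximum of $\lfloor n/k\rfloor$ standard Gaussians, and these maxima are independent. They have mean $(1+o(1))\sqrt{2L}$ and variance at most $1$. Divide by $k^2\tau=\sqrt{2k^3L}$ and apply Kolmogorov's maximal inequality. The corner of side $w$ then has height $2\int_0^w\sqrt v\,dv+o_P(1)$, uniformly in $w$.
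\end{proof}

\subsection{Submatrices with a prescribed profile}
Fix $1\leq t\leq r$ and define, for $w\in(0,1]$,
\[
f(w)=\min\{r,\max\{t,w^{-1/2}\}\},\qquad F_1(w)=\int_0^w2vf(v)\,dv,\qquad F_2(w)=\int_0^w2vf(v)^2\,dv .
\]
Thus $F_1(w)$ and $F_2(w)$ are the integrals of $f(\max\{u,v\})$ and of its square over $[0,w]^2$. Integrating over the intervals with endpoints $0,r^{-2},t^{-2},1$, we obtain
\begin{equation}\label{eq:F}
F_1(1)=\pi(r)+\Delta(t),\qquad 2-F_2(1)=r^{-2}-(t-t^{-1})^2 .
\end{equation}
The derivative of $F_1(w)+g(w,w)$ is $2w(f(w)-w^{-1/2})$. It is negative for $w<r^{-2}$ and nonnegative afterwards. Therefore
\begin{equation}\label{eq:Fpeel}
F_1(w)+g(w,w)\geq F_1(r^{-2})+g(r^{-2},r^{-2})=\pi(r).
\end{equation}

\begin{lem}\label{lem:profile}
Suppose that $\sigma:=r^{-2}-(t-t^{-1})^2\geq0$, and let $\eps>0$. Whp there is at least one, and there are at least $e^{kL(\sigma-\eps)}$, submatrices that are $(\pi(r)-\eps)$-peelable and have height at least $\pi(r)+\Delta(t)-\eps$.
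\end{lem}

\begin{proof}
A \emph{placement} is a submatrix $\gl$ with one row and one column in each of the groups $G_1,\dots,G_k$. Let $\mu_\gl$ be the matrix supported on $\gl$ whose entry in the row from $G_i$ and the column from $G_j$ is $f(\max\{i,j\}/k)$. Define
\[
\disc(\gl)=\max_{U\subseteq\gl}|\langle X-\mu_\gl,\one_U\rangle| .
\]
By \eqref{eq:F} and \eqref{eq:Fpeel}, a placement with $\disc(\gl)\leq\eps/2$ has the required properties for large $n$. Since $\mu_\gl$ is a nonnegative combination of indicators of corners, of total weight at most $r$,
\begin{equation}\label{eq:disc}
|\langle X-\mu_\gl,\mu_\gl\one_U\rangle|\leq r\disc(\gl)\qquad\text{for }U\subseteq\gl ,
\end{equation}
where the product of matrices is taken entrywise.

Put $\gamma=F_2(1)/2=1-\sigma/2\in(0,1]$, so that $\|\mu_\gl\|^2=2\gamma+o(1)$. The function $vf(v)^2$ is nondecreasing, so $F_2$ is convex and $F_2(w)\leq2\gamma w$. As $f$ is nonincreasing, every $U\subseteq\gl$ with sides $x\leq y$ satisfies
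\begin{equation}\label{eq:balanced}
\|\mu_\gl\one_U\|^2\leq F_2(x)+x\int_x^yf(v)^2dv\leq\tfrac12(F_2(x)+F_2(y))\leq\gamma|U| .
\end{equation}

Now select $m=\lfloor(n/k)^\gamma\rfloor$ rows and $m$ columns in each group. Let $Z$ count the placements on the selected lines for which $\disc(\gl)\leq L^{-1/4}$. Under the measure in which $X$ has mean $\mu_\gl$, this event has probability tending to one, by \eqref{eq:tail} and a union bound over $4^k$ rectangles. The density of that measure is $\exp(kL\,Q(\mu_\gl))$, which by \eqref{eq:disc} is at most $e^{kL(2\gamma+o(1))}$ on the event. There are $m^{2k}=e^{kL(2\gamma+o(1))}$ placements, so $\E Z\geq e^{-o(kL)}$.

For two placements with $U=\gl\cap\gl'$, let $N=\mu_\gl+\mu_{\gl'}-\mu_\gl\one_U$. Note that $\mu_\gl$ and $\mu_{\gl'}$ agree on $U$. If both placements are counted by $Z$, then \eqref{eq:disc} gives $\langle X,N\rangle\geq\|N\|^2-o(1)$. By \eqref{eq:tail} and \eqref{eq:balanced}, this has probability at most $e^{-kL(\gamma(4-|U|)-o(1))}$. There are $4^k$ choices for the row groups and column groups in which the placements agree, and at most $m^{k(4-|U|)}$ pairs for each choice. Hence $\E Z^2\leq e^{o(kL)}$, and $\pr(Z>0)\geq e^{-o(kL)}$.

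The minimum of $\disc(\gl)$ over the placements on the selected lines is a $(2kL)^{-1/2}$-Lipschitz function of $\vW$. It is at most $L^{-1/4}$ with probability $e^{-o(kL)}$, so by Gaussian concentration it tends to zero in probability. By Markov's inequality, whp at least half of all possible selections contain a placement with $\disc(\gl)\leq\eps/2$. A given placement belongs to a fraction $(m/\lfloor n/k\rfloor)^{2k}=e^{-kL(\sigma+o(1))}$ of the selections, and the lemma follows.
\end{proof}

Taking $r=t$, and using \eqref{eq:tail} for the upper bounds, we obtain the following expected consequence.

\begin{cor}\label{cor:count}
We have $H(\gl^*)\probc\sqrt2$. For fixed $1\leq a<\sqrt2$, the number of submatrices of height at least $a$ is $e^{kL(2-a^2+o_P(1))}$.
\end{cor}

\section{Construction of Paths}\label{sec:paths}

\begin{prop}\label{prop:paths}
For every $\eps>0$, whp the following holds for all real $\alpha$: any two $\alpha$-peelable submatrices $\gl,\gl'$ satisfy $\pass(\gl,\gl')\geq\alpha-\eps$.
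\end{prop}

\begin{proof}
Fix a large integer $q$, and let $k_l=\lfloor lk/q\rfloor-\lfloor(l-1)k/q\rfloor$ for $1\leq l\leq q$. A \emph{block} is a set of $\lfloor k/q\rfloor$ or $\lceil k/q\rceil$ lines, all rows or all columns. A \emph{system} is a sequence $(P_1,\dots,P_{2q})$ of disjoint blocks, where $P_{2l-1}$ has $k_l$ rows and $P_{2l}$ has $k_l$ columns. Its union is a $k\times k$ submatrix. The block in position $i$ is preceded by $\lfloor i/2\rfloor$ blocks of the opposite type.

\smallskip\noindent\emph{Step 1: supply of lines.}
Say that a line \emph{$m$-fits} a block of the opposite type if their common entries have average at least $\tau\sqrt{q/(m+2)}$. For $0\leq m\leq q$ this has probability $e^{-(1+o(1))L/(m+2)}$. Fix at most $m+1$ blocks of one type, which may overlap. Increasing events of independent variables are positively correlated, by the Harris inequality. The number of lines that $m$-fit all these blocks is therefore binomial with mean at least $ke^{L/(q+3)}$ for large $n$. It is less than $3k$ with probability at most $\exp(-ke^{L/(q+3)}/8)$. There are only $e^{O(kL)}$ collections of blocks. Hence whp, \emph{for every $m\leq q$ and every collection of at most $m+1$ blocks of one type, at least $3k$ lines $m$-fit them all}. We assume this, and Lemma \ref{lem:first}(c), from now on.

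Call a system a \emph{$j$-staircase} if, for each $i>j$, all lines of $P_i$ $\lfloor i/2\rfloor$-fit all earlier blocks of the opposite type. Step 1 allows us to choose the blocks after position $j$ in turn, with room to fit one extra block each time.

\smallskip\noindent\emph{Step 2: lifting.}
We claim that two $j$-staircases with the same first $j$ blocks are joined by a sequence of such $j$-staircases, in which one block changes at a time. We build the sequence for the systems truncated at position $i$, by induction on $i\geq j$. Suppose that $Y_0,\dots,Y_p$ is the sequence for the first $i-1$ positions, and let $P_i$ and $P_i'$ be the blocks of the two given staircases in position $i$.

For $1\leq u\leq p$, the truncated systems $Y_{u-1}$ and $Y_u$ together contain at most $\lfloor i/2\rfloor+1$ blocks of the type opposite to position $i$. By Step 1 there is a block $O_u$ for position $i$, disjoint from both systems, whose lines $\lfloor i/2\rfloor$-fit all of these. The required sequence is
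\[
(Y_0,P_i),\ (Y_0,O_1),\ (Y_1,O_1),\ (Y_1,O_2),\ \dots,\ (Y_p,O_p),\ (Y_p,P_i').
\]
The final sequence has at most $4^q$ changes.

\smallskip\noindent\emph{Step 3: peeling.}
Let $\gl$ be $\alpha$-peelable. Cut its rows and columns, in their order, into a system $(P_1,\dots,P_{2q})$. A \emph{$j$-staircase over $\gl$} is one that begins with $P_1,\dots,P_j$. Thus $\gl$ itself is a $2q$-staircase over $\gl$.

For $j\geq1$, use Step 1 to build a $(j-1)$-staircase over $\gl$ with the following extra property. Its blocks in positions $i>j$ are disjoint from $P_j$, and those of the type opposite to $P_j$ also $\lfloor i/2\rfloor$-fit $P_j$. Replacing its $j$th block by $P_j$ gives a $j$-staircase over $\gl$. Together with Step 2, this joins $\gl$ to every $0$-staircase, by changes of one block at a time, through staircases over $\gl$.

\smallskip\noindent\emph{Step 4: heights.}
Consider a $j$-staircase over $\gl$, and put $w=j/(2q)$. For $i>j$, with $m=\lfloor i/2\rfloor$, the entries between position $i$ and the earlier positions contribute at least
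\[
(1-o(1))\,q^{-2}\,m\sqrt{q/(m+2)}\geq q^{-3/2}(\sqrt m-1)-o(1)
\]
to the height. The sum over $i>j$ is at least $g(w,w)-O(q^{-1/2})$. The first $j$ blocks differ from the corner $\gl^{[\lfloor wk\rfloor]}$ in $O(k/q)$ lines. By Lemma \ref{lem:first}(c) and peelability, the staircase has height at least $\alpha-O(q^{-1/2})$.

Carry out each change of a block by exchanging one line at a time. By Lemma \ref{lem:first}(c) this loses a further $O(q^{-1/2})$ at most. All these constants are absolute for large $n$. So $\gl$ and $\gl'$ are joined to a common $0$-staircase above level $\alpha-\eps$ when $q$ is large enough.
\end{proof}

\section{A Potential Function along Paths}\label{sec:pot}

In this section we fix $1<\alpha<4/3$ and $a\geq\alpha$ with $\alpha\geq\pi(a)$. Let $r,t$ be as in \eqref{eq:rt}, and put $b=r^{-2}$. Then
\[
b\leq t^{-2}\leq1,\qquad \tfrac43-\alpha=\tfrac13b^{3/2},\qquad\Sigma(a,\alpha)=b-(t-t^{-1})^2 .
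\]

\begin{prop}\label{prop:key}
For every $\eps>0$ there are $\kappa>0$ and $R$ such that whp the following holds. Let $S_0,\dots,S_T$ be any sequence of rectangles, of any length, with
\[
b\leq s(S_\ell)\leq1,\qquad H(S_\ell)+g(S_\ell)\geq\alpha,\qquad|S_\ell\setminus S_{\ell-1}|\leq2/k .
\]
Suppose that $S_T\in\sS_n(k)$, that $H(S_T)\geq a-\kappa$, and that one of the following holds.
\begin{enumeratei}
\item $s(S_0)\leq b+1/k$.
\item $S_0\in\sS_n(k)$, $s(S_0\cap S_T)\leq t^{-2}$, and every $U\subseteq S_0$ with $s(U)\geq b$ satisfies
\begin{equation}\label{eq:start}
2-H(S_0)^2+\frac2{\sqrt{s(U)}}\big(H(U)+g(U)-\alpha\big)\leq b .
\end{equation}
\end{enumeratei}
Then $\ent_R(S_T)\leq\Sigma(a,\alpha)+\eps$.
\end{prop}

The rest of the section is devoted to the proof. Let $\kappa\in(0,1)$ be small, and set
\[
\theta=1+\kappa,\quad\rho=\frac{\kappa b}{16},\quad J=\frac6{\kappa\rho},\quad\delta=\frac\rho{3J},\quad\xi=\frac{\kappa\delta}4,\quad\eta=\Big(\frac\xi{4J}\Big)^2 .
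\]
Choose an integer $R\geq6/\kappa$ with $\eta\log_3(R/3)>6/\kappa+1$. We work on the event of Lemma \ref{lem:first}(b) for these $R$ and $\eta$, and take $n$ so large that $2/k\leq\rho$. Everything that follows is deterministic. Constants in $O(\kappa)$ depend only on $a$ and $\alpha$.

\subsection{An almost submodular dimension}
For rectangles with $|V|\leq6/\kappa$ define
\[
c(V)=\max_{1\leq m\leq R}\big(c_m(V)-\eta\log_3m\big),\qquad d(V)=\theta|V|-c(V).
\]
Since $0\leq c(V)\leq c_R(V)\leq|V|+\eta$, we have
\begin{equation}\label{eq:dbounds}
\kappa|V|-\eta\leq d(V)\leq\theta|V|\qquad\text{and}\qquad d(V)\geq|V|-c_R(V).
\end{equation}
By the choice of $R$, the maximum defining $c(V)$ is attained at some $m\leq R/3$. The logarithmic penalty thus allows us to triple the rank at a fixed small cost.

\begin{lem}\label{lem:sub}
Assume that all rectangles below have size at most $6/\kappa$.
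\begin{enumeratea}
\item $d(V\cap V')+d(V\cup V')\leq d(V)+d(V')+\eta$.
\item If $U^-=U\cap V$, then for every real $\beta$,
\[
d(V\cup U)\leq d(V)+\theta|U\setminus U^-|-2\beta\big(H(U)-H(U^-)\big)+\beta^2\big(A(U)-A(U^-)\big)+\eta .
\]
\end{enumeratea}
\end{lem}

\begin{proof}
Let $c(V)$ and $c(V')$ be attained by $(m,N)$ and $(m',N')$. For (a) we may assume $m\leq m'$. The restriction $N_0=N\one_{V'}$ has rank at most $m$ and is supported on $V\cap V'$. The matrix $N_1=N'+(N-N_0)$ has rank at most $3m'$ and is supported on $V\cup V'$. The support of $N-N_0$ is disjoint from those of $N_0$ and $N'$, so $Q(N_0)+Q(N_1)=Q(N)+Q(N')$. Hence $c(V\cap V')+c(V\cup V')\geq c(V)+c(V')-\eta$, which is (a).

For (b), bound $c(V\cup U)$ from below using $N+\beta(\one_U-\one_{U^-})$. This matrix has rank at most $m+2\leq3m$, and its two terms have disjoint supports.
\end{proof}

\subsection{The memory of a path}
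A path may return to lines that it has discarded, and must not be charged twice for them. We therefore carry along a rectangle of bounded size, which contains the current $S_\ell$ and retains other lines as long as they lower $d$. It is updated in rounds $\ell=0,\dots,T$. Round $\ell$ begins with a rectangle $E_\ell$ and ends with a rectangle $E_\ell^+\supseteq E_\ell$.

\smallskip\noindent{\bf Pruning.} Put $E_0=S_0$. For $\ell\geq1$, let $E_\ell$ minimize $d(V)$ subject to $S_\ell\subseteq V\subseteq E_{\ell-1}^+\cup S_\ell$.

\smallskip\noindent{\bf Growth.} Start from $B=E_\ell$. Let $B'$ minimize $d$ among the rectangles $B'\supseteq B$ with $|B'\setminus B|\leq\rho$. If $d(B')\leq d(B)-\sqrt\eta$, replace $B$ by $B'$ and repeat. Otherwise stop, and put $E_\ell^+=B$.

\smallskip
List the successive values of $B$, over all rounds, as $B_0,B_1,\dots,B_M$, and let $\ell(i)$ be the round of $B_i$. Then
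\[
B_0=S_0,\qquad S_{\ell(i)}\subseteq B_i,\qquad|B_{i+1}\setminus B_i|\leq\rho .
\]
We have $d(B_i)\leq d(S_{\ell(i)})\leq4$. By \eqref{eq:dbounds} and induction, $|B_i|\leq5/\kappa$, and all the competitors above have size at most $6/\kappa$. Also each round has at most $5/\sqrt\eta$ growth steps. For $U\subseteq B_i$ define
\[
d_i(U)=\min\{d(V):U\subseteq V\subseteq B_i\}.
\]

\begin{lem}\label{lem:tight}
For every $i$ we have $d(B_i)\leq d_i(S_{\ell(i)})+\xi$.
\end{lem}

\begin{proof}
At the start of a round the inequality holds with error zero. Suppose it holds for $B$ with error $z$, and that $B$ grows to $B'$. If $S_\ell\subseteq V\subseteq B'$, then $V\cup B$ was a competitor of $B'$. By Lemma \ref{lem:sub}(a),
\[
d(V)\geq d(V\cup B)+d(V\cap B)-d(B)-\eta\geq d(B')-z-\eta .
\]
The error therefore never exceeds $5\sqrt\eta\leq\xi$.
\end{proof}

The next lemma says that a rectangle, once remembered, can be traced to a later time. The loss does not depend on the number of rounds in between.

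\begin{lem}\label{lem:persist}
For $p<i$ there is a rectangle $Y\subseteq B_i$, which is the intersection of $B_p$ with at most $2J$ of the rectangles $B_p,\dots,B_i$, such that
\[
d(V\cap Y)\leq d(V)+3J\sqrt\eta\qquad\text{for all }V\subseteq B_p .
\]
\end{lem}

\begin{proof}
We first show that, for $\ell\geq1$,
\begin{equation}\label{eq:prune}
|V\setminus E_{\ell-1}^+|\leq\rho\quad\Longrightarrow\quad d(V\cap E_{\ell-1}^+\cap E_\ell)\leq d(V)+3\sqrt\eta .
\end{equation}
Since growth stopped at $E_{\ell-1}^+$, we have $d(V\cup E_{\ell-1}^+)\geq d(E_{\ell-1}^+)-\sqrt\eta$. By Lemma \ref{lem:sub}(a), the rectangle $V'=V\cap E_{\ell-1}^+$ then satisfies $d(V')\leq d(V)+\sqrt\eta+\eta$. Next, $V'\cup E_\ell$ was a competitor of $E_\ell$, so the same lemma gives $d(V'\cap E_\ell)\leq d(V')+\eta$. This proves \eqref{eq:prune}.

Start with $Y=B_p$, and go through the rounds $\ell=\ell(p)+1,\dots,\ell(i)$. If $|Y\setminus E_\ell|>\rho$ or $\ell=\ell(i)$, replace $Y$ by $Y\cap E_{\ell-1}^+\cap E_\ell$. Otherwise leave $Y$ as it is. Before round $\ell$ is examined we always have $|Y\setminus E_{\ell-1}^+|\leq\rho$, so \eqref{eq:prune} applies to all subsets of $Y$ at each replacement. Each replacement except the last reduces $|Y|$ by more than $\rho$. Hence there are at most $5/(\kappa\rho)+1\leq J$ of them. At the end $Y\subseteq E_{\ell(i)}\subseteq B_i$. If $\ell(p)=\ell(i)$ there are no replacements, and $Y=B_p\subseteq B_i$.
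\end{proof}

\begin{lem}[Backward step]\label{lem:step}
Let $i\geq1$ and $U\subseteq B_i$. There are $p<i$ and $U^-\subseteq U\cap B_p$ such that $e:=|U\setminus U^-|\leq2\rho$ and, for every real $\beta$,
\begin{equation}\label{eq:step}
d_i(U)\leq d_p(U^-)+\theta e-2\beta\big(H(U)-H(U^-)\big)+\beta^2\big(A(U)-A(U^-)\big)+\xi .
\end{equation}
Moreover, either $e\geq\delta$, or else $p=0$ and $|U\setminus S_0|<\delta$.
\end{lem}

\begin{proof}
Let $p$ be the largest index below $i$ with $|U\setminus B_p|\geq\delta$, and let $p=0$ if there is none. Then $|U\setminus B_j|<\delta$ for $p<j\leq i$. Since $|B_{p+1}\setminus B_p|\leq\rho$, also $|U\setminus B_p|<\delta+\rho$. Take $Y$ from Lemma \ref{lem:persist} and put $U^-=U\cap Y$. Then
\[
|U\setminus B_p|\leq e\leq\rho+(2J+1)\delta\leq2\rho ,
\]
which gives the assertions about $e$.

Let $V$ attain $d_p(U^-)$ and put $V'=V\cap Y$. Then $V'\cap U=U^-$ and $U\subseteq V'\cup U\subseteq B_i$. Lemma \ref{lem:persist} gives $d(V')\leq d_p(U^-)+3J\sqrt\eta$. Now apply Lemma \ref{lem:sub}(b) to $V'$ and $U$, and note that $3J\sqrt\eta+\eta\leq\xi$.
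\end{proof}

\subsection{The potential}
For $U\subseteq B_i$ with $b\leq s(U)\leq1$ define
\[
\psi(U)=\frac{2\theta}{\sqrt{s(U)}}\big(H(U)+\theta g(U)-\alpha\big),\qquad\Phi_i(U)=d_i(U)+\psi(U).
\]
The term $d_i(U)$ is the entropy that $U$ has saved. The term $\psi(U)$ is its surplus height, converted to entropy at the rate that applies at its present size. Since $g\geq0$, the hypotheses of Proposition \ref{prop:key} give $\psi(S_\ell)\geq0$ for all $\ell$. We will use the identity
\begin{equation}\label{eq:ident}
|U|+\frac{A(U)}s+\frac{2g(U)}{\sqrt s}=\frac s3+\frac8{3\sqrt s},\qquad s=s(U),
\end{equation}
which follows from \eqref{eq:g} and $|U|=s+A(U)/s$.

\begin{lem}\label{lem:inv}
Under the hypotheses of Proposition \ref{prop:key}, $\Phi_i(U)\leq b+O(\kappa)$ for all $i$ and all $U\subseteq B_i$ with $b\leq s(U)\leq1$.
\end{lem}

\begin{proof}
We begin with two boundary cases. Write $s=s(U)$. With $\beta=\theta/\sqrt s$ we have $c(U)\geq Q(\beta\one_U)=2\beta H(U)-\beta^2A(U)$. Using $\theta\leq\theta^2$ and \eqref{eq:ident},
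\[
\Phi_i(U)\leq d(U)+\psi(U)\leq\theta^2\Big[\frac s3+\frac2{\sqrt s}\Big(\frac43-\frac\alpha\theta\Big)\Big].
\]
At $\theta=1$ and $s=b$ the right side equals $b$. So $\Phi_i(U)\leq b+O(\kappa)$ whenever $s\leq b+2\rho$.

Next let $i=0$. Under hypothesis (i), the case just treated covers all $U\subseteq S_0$. Under hypothesis (ii), we have $d_0(U)\leq d(S_0)\leq2\theta-H(S_0)^2$ and $|H(U)|\leq2$. Then \eqref{eq:start} gives $\Phi_0(U)\leq b+O(\kappa)$. Let $D=b+O(\kappa)$ be a common bound for the two boundary cases.

We prove by induction on $i$ that
\begin{equation}\label{eq:ind}
\Phi_i(U)\leq D+\xi\ \text{ if }\psi(U)\geq0,\qquad\Phi_i(U)\leq D+2\xi\ \text{ if }\psi(U)<0 .
\end{equation}
Let $i\geq1$, and suppose first that $\psi(U)\geq0$. We may assume that $s>b+2\rho$. Take $p$, $U^-$ and $e$ from Lemma \ref{lem:step}, and put $s^-=s(U^-)\geq b$ and $\beta=\theta/\sqrt{s^-}$. Let $\partial H$, $\partial A$ and $\partial g$ denote the increments from $U^-$ to $U$. Since $\psi(U)\geq0$ and $s^-\leq s$,
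\[
\psi(U)-\psi(U^-)\leq2\beta(\partial H+\theta\,\partial g).
\]
Adding \eqref{eq:step}, the terms in $\partial H$ cancel:
\[
\Phi_i(U)-\Phi_p(U^-)\leq\theta e+\theta^2\Big(\frac{\partial A}{s^-}+\frac{2\,\partial g}{\sqrt{s^-}}\Big)+\xi .
\]
Integrating \eqref{eq:dg} gives $-2\,\partial g\geq e\sqrt{s^-}+\partial A/\sqrt s$. Also $\partial A\leq se$. The expression in parentheses is therefore at most
\[
-e+e\Big(\frac s{s^-}-\sqrt{\frac s{s^-}}\,\Big)\leq-e+\frac{2\rho}b\,e .
\]
Since $\theta-\theta^2\leq-\kappa$ and $2\rho\theta^2/b\leq\kappa/2$, we obtain
\[
\Phi_i(U)\leq\Phi_p(U^-)-\frac\kappa2e+\xi .
\]
If $e\geq\delta$, then $\kappa e/2\geq2\xi$, and by induction $\Phi_p(U^-)\leq D+2\xi$. Otherwise $p=0$ and $\Phi_p(U^-)\leq D$. In both cases $\Phi_i(U)\leq D+\xi$.

Now suppose that $\psi(U)<0$. We compare $U$ with the current rectangle $S=S_{\ell(i)}$, which has $\psi(S)\geq0$. By Lemma \ref{lem:tight} and the case just proved,
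\[
\Phi_i(U)\leq d(B_i)\leq d_i(S)+\xi\leq\Phi_i(S)+\xi\leq D+2\xi .
\]
This completes the induction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Under either hypothesis, $s(S_0\cap S_T)\leq t^{-2}+\rho$. Start from the pair $(i,U)=(M,S_T)$, and apply Lemma \ref{lem:step} repeatedly as long as $s(U)\geq t^{-2}+3\rho$. At each application $U\subseteq S_T$ and $|U\setminus S_0|\geq2\rho$. Hence $i\geq1$ and $e\geq\delta$, and the error $\xi$ is at most $\kappa e$. The process stops at a pair $(p,U)$ for which $s=s(U)$ lies in $[t^{-2},t^{-2}+3\rho]$.

Sum the inequalities \eqref{eq:step}, all with the same $\beta=\theta/\sqrt s$, to get
\[
d_M(S_T)\leq d_p(U)+(\theta+\kappa)(2-|U|)-2\beta\big(H(S_T)-H(U)\big)+\beta^2(1-A(U)).
\]
By Lemma \ref{lem:inv}, $d_p(U)\leq b-2\beta(H(U)+\theta g(U)-\alpha)+O(\kappa)$. The terms in $H(U)$ cancel. Using $H(S_T)\geq a-\kappa$ and \eqref{eq:ident},
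\[
d_M(S_T)\leq b+2+\frac1s-\frac s3-\frac2{\sqrt s}\Big(a-\alpha+\frac43\Big)+O(\kappa).
\]
Here $s=t^{-2}+O(\kappa)$, and $a-\alpha+\frac43=t+\frac13t^{-3}$ by \eqref{eq:rt}. The right side is therefore
\[
b+2-t^2-t^{-2}+O(\kappa)=\Sigma(a,\alpha)+O(\kappa).
\]
Finally $\ent_R(S_T)\leq d_M(S_T)$ by \eqref{eq:dbounds}. It remains to take $\kappa$ small.
\end{proof}

\section{Proofs of the Principal Results}\label{sec:proofs}

\subsection{The greedy cluster}
Part (a) of Theorem \ref{thm:pass} follows at once from Lemma \ref{lem:peel} and Proposition \ref{prop:paths}, since $\pi$ is increasing and less than $4/3$. We use it in the next proof.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose first that $\alpha\leq\pi(a)$. By \eqref{eq:tail}, $\E Z_n(a,\alpha)\leq e^{kL(2-a^2+o(1))}$. If $a<a'<\sqrt2$, then $\pi(a')>\alpha$. By Theorem \ref{thm:pass}(a), whp every submatrix of height at least $a'$ belongs to $\sC_n(\alpha)$. Apply Corollary \ref{cor:count} and let $a'\downarrow a$.

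Now let $\alpha>\pi(a)$, so that $t<r$. For the upper bound, let $\gl\in\sC_n(\alpha)$ have height at least $a$. List the corners of $\gr$, starting from the first one with side at least $r^{-2}$. Continue the list with a path from $\gr$ to $\gl$ that stays at height at least $\alpha$. By Lemma \ref{lem:peel}(b), whp every such sequence satisfies the hypotheses of Proposition \ref{prop:key}, with alternative (i). Hence whp every submatrix counted by $Z_n(a,\alpha)$ has $\ent_R(\gl)\leq\Sigma(a,\alpha)+\eps$. Lemma \ref{lem:first}(a) and Markov's inequality give the upper bound in (a), and also (b).

For the lower bound, suppose that $\Sigma(a,\alpha)>0$. Apply Lemma \ref{lem:profile} with the same $t$ and with $r'$ slightly larger than $r$. Then $\pi(r')>\alpha$ and $\pi(r')+\Delta(t)>a$. For small $\eps$, the submatrices that the lemma supplies have height at least $a$. They belong to $\sC_n(\alpha)$ by Proposition \ref{prop:paths} and Lemma \ref{lem:peel}(b). Let $\eps\downarrow0$ and then $r'\downarrow r$.

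Finally, the function $f$ is not constant when $t<r$. By \eqref{eq:F} and the Cauchy--Schwarz inequality, $2-\Sigma(a,\alpha)=F_2(1)>F_1(1)^2=a^2$.
\end{proof}

\subsection{Typical optima}
For $1<a\leq\sqrt2$, $0<\eps<1$ and $R\geq4$, call $\gl$ \emph{$(a,\eps,R)$-plain} if
\[
H(\gl)\geq a-\eps\qquad\text{and}\qquad\ent_R(\gl)\geq2-a^2-\eps .
\]
By Lemma \ref{lem:first}(a), whp at most $e^{kL(2-a^2-\eps/2)}$ submatrices of height at least $a-\eps$ fail to be plain. When $a=\sqrt2$, this means that none fails.

The height of a plain submatrix is spread evenly over it:
\begin{equation}\label{eq:flat}
H(U)\leq aA(U)+2\sqrt\eps\qquad\text{for all }U\subseteq\gl .
\end{equation}
Indeed $c_2(\gl)\leq2-\ent_R(\gl)\leq a^2+\eps$, while
\[
Q(a\one_\gl+z\one_U)\geq a^2-3\eps+2z\big(H(U)-aA(U)\big)-z^2 .
\]
Taking $z=2\sqrt\eps$ gives \eqref{eq:flat}.

\begin{lem}\label{lem:pair}
Let $1<a\leq\sqrt2$ and $\alpha>\pi(a)$. There are $\eps>0$ and $R$ such that whp any two $(a,\eps,R)$-plain submatrices with $s(\gl\cap\gl')\leq1/2$ satisfy $\pass(\gl,\gl')<\alpha$.
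\end{lem}

\begin{proof}
It suffices to treat $\alpha$ close to $\pi(a)$. Let $b=(4-3\alpha)^{2/3}$, and consider
\[
m(\alpha)=\max\Big\{2-a^2+\frac2{\sqrt s}\big(axy+g(x,y)-\alpha\big)\ :\ x,y\geq0,\ \ b\leq s=\max\{x,y\}\leq1\Big\}.
\]
Suppose for the moment that $\alpha=\pi(a)$, so that $b=a^{-2}$. The coefficient $a-s^{-1/2}$ of $xy$ in $axy+g(x,y)$ is then nonnegative, and we may take $x=y=s$. The second term becomes $2as^{3/2}-\frac83s+\frac23a^{-3}s^{-1/2}$. This is convex in $s$, and equals $0$ at $s=a^{-2}$ and $2\Delta(a)$ at $s=1$. Therefore
\[
b-m(\pi(a))=a^{-2}-2+a^2-2\Delta(a).
\]
The right side vanishes at $a=1$ and has derivative $2(a-1)(1-a^{-4})$, so it is positive. By continuity, $m(\alpha)<b$ for $\alpha$ slightly larger than $\pi(a)$. Fix such an $\alpha$, with $\alpha<\min\{a,4/3\}$.

By \eqref{eq:flat}, condition \eqref{eq:start} holds for $S_0=\gl$ when $\eps$ is small. Also $t<a$, so $t^{-2}\geq1/2$. A path from $\gl$ to $\gl'$ at height at least $\alpha$ thus satisfies alternative (ii) of Proposition \ref{prop:key}. Let $z=2-a^2-\Sigma(a,\alpha)$, which is positive by Theorem \ref{thm:main}. Apply the proposition with error $z/2$, and take $\eps<\min\{\kappa,z/2\}$. It gives $\ent_R(\gl')\leq2-a^2-z/2$, which is impossible for a plain submatrix.
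\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pass}]
Part (a) was proved above, and it gives the lower bounds on the pass heights in (b) and (c).

(b) We first count local optima. Let $\gl$ be $(a,\eps,4)$-plain with $H(\gl)\geq a$. For any $\gl'\in\sS_n(k)$, put $U=\gl\cap\gl'$ and $u=2-|U|$. Then $1-u\leq A(U)\leq(1-u/2)^2$. The matrix $N=a\one_\gl+\one_{\gl'}-\one_U$ has rank at most $3$ and is supported on $\gl\cup\gl'$, so
\[
a^2+2\big(H(\gl')-H(U)\big)-u\leq Q(N)\leq|\gl\cup\gl'|-\ent_4(\gl)\leq a^2+u+\eps .
\]
Combining this with \eqref{eq:flat},
\[
H(\gl')\leq a-(a-1)u+\tfrac14au^2+3\sqrt\eps .
\]
Fix a small $u_0>0$, and then a smaller $\eps$. The right side is less than $a$ for $u_0/2\leq u\leq u_0$. So a sequence of improving exchanges from $\gl$ ends at an element of $\sL_n(a)$ with $u<u_0/2$. Each local optimum arises in this way from at most $e^{kL(u_0+o(1))}$ submatrices $\gl$. By Corollary \ref{cor:count}, there are $e^{kL(2-a^2+o_P(1))}$ plain submatrices of height at least $a$. Letting $u_0\downarrow0$, we conclude that
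\[
|\sL_n(a)|=e^{kL(2-a^2+o_P(1))}.
\]

It follows that a uniform element of $\sL_n(a)$ whp avoids any set whose size has an exponent strictly less than $2-a^2$. In particular its height tends to $a$, and it is whp $(a,\eps,R)$-plain for any fixed $\eps$ and $R$. By Theorem \ref{thm:main}, it whp lies outside $\sC_n(\alpha)$ for every fixed $\alpha>\pi(a)$. This proves the claim about $\pass(\gl,\gr)$.

For the last claim, by Lemma \ref{lem:pair} it remains to check that $s(\gl\cap\gl')\leq1/2$ whp. We use the pair count of \cite{GL}. By \eqref{eq:tail}, applied to $\one_\gl+\one_{\gl'}$, the expected number of pairs of height at least $a$ whose intersection has sides $x,y$ has exponent at most
\[
4-x-y-\frac{2a^2}{1+xy}\leq2(2-a^2)-\Big(1-\frac{a^2}2\Big)(x+y).
\]
Here we used $2xy/(1+xy)\leq\sqrt{xy}\leq(x+y)/2$. Pairs with $x+y>1/2$ are therefore whp an exponentially small fraction of $\sL_n(a)^2$.

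(c) Let $\pi(\sqrt2)<\alpha<4/3$. By Theorem \ref{thm:main}, $\Sigma(\sqrt2,\alpha)<0$. Hence $\Sigma(a,\alpha)<0$ for some $a\in(\alpha,\sqrt2)$. Whp $H(\gl^*)\geq a$ and $Z_n(a,\alpha)=0$, so $\gl^*\notin\sC_n(\alpha)$.
\end{proof}

\subsection{The critical depth}

\begin{proof}[Proof of Theorem \ref{thm:depth}]
Since $\Delta$ is continuous and nondecreasing, Theorem \ref{thm:pass}(a) and Corollary \ref{cor:count} give $D_n\leq\Delta(\sqrt2)+o_P(1)$.

For the reverse inequality, take three disjoint $\lfloor n/3\rfloor\times\lfloor n/3\rfloor$ blocks on the diagonal of $\vW$. By Corollary \ref{cor:count}, each contains a submatrix of height $\sqrt2-o_P(1)$. At most one of these three shares more than half of the rows of $\gl^*$, and at most one shares more than half of its columns. So one of them, say $\gl$, has $s(\gl\cap\gl^*)\leq1/2$. For any fixed $\eps$ and $R$, both $\gl$ and $\gl^*$ are whp $(\sqrt2,\eps,R)$-plain. Lemma \ref{lem:pair} gives $\pass(\gl,\gl^*)\leq\pi(\sqrt2)+o_P(1)$. Thus $D_n\probc\Delta(\sqrt2)$.

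We pass to the spectral gap by the standard argument of \cite{HoS}, which we include to keep track of the dependence on $n$. Put $K=|\sS_n(k)|$ and $u=\beta\sqrt{2k^3L}$. The stationary law $\nu(\gl)$ is proportional to $e^{uH(\gl)}$. The gap is the minimum over nonconstant $\phi$ of $\mathcal E(\phi)/\var_\nu(\phi)$, where
\[
\mathcal E(\phi)=\frac1{2k(n-k)}\sum_{\{\gl,\gl'\}\text{ neighbors}}\min\{\nu(\gl),\nu(\gl')\}\,\big(\phi(\gl)-\phi(\gl')\big)^2 .
\]
Each $\gl$ is joined to $\gl^*$ by a self-avoiding path on which $\nu\geq\nu(\gl)e^{-uD_n}$. The path has at most $K$ steps, and $2k(n-k)\leq K$. By the Cauchy--Schwarz inequality,
\[
\var_\nu(\phi)\leq\sum_\gl\nu(\gl)\big(\phi(\gl)-\phi(\gl^*)\big)^2\leq K^3e^{uD_n}\mathcal E(\phi).
\]

Conversely, let $\gl$ attain $D_n$, which is whp positive. Let $\phi$ be the indicator of the set reachable from $\gl$ at heights strictly above $\pass(\gl,\gl^*)$. This set contains $\gl$ but not $\gl^*$, so $\var_\nu(\phi)\geq\nu(\gl)\nu(\gl^*)\geq\nu(\gl)/K$. Its outside neighbors each have mass at most $\nu(\gl)e^{-uD_n}$, so $\mathcal E(\phi)\leq K\nu(\gl)e^{-uD_n}$. Altogether
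\[
\big|\log(1/\gap_n(\beta))-uD_n\big|\leq3\log K=O(kL).
\]
If $\beta/\sqrt{L/k}\to\infty$, then $kL=o(u)$. The theorem follows, since $\sqrt2\,\Delta(\sqrt2)=(13-8\sqrt2)/6$.
\end{proof}

\end{document}
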